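\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\curv}{\operatorname{curv}}

\title{Structural Nested Mean Models Under Parallel Trends\\ on General and Unknown Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Structural Nested Mean Models (SNMMs) when counterfactual trends are parallel on a scale that need not be additive and need not be known. \citet{shahn2022} proved that additive parallel trends identifies the blip functions of a time-varying treatment and yields multiply robust estimating functions. We show that identification holds on every scale. We construct multiply robust estimating functions for a class of scales that includes the multiplicative one, and show that they still have a unique solution when one nuisance function is wrong. Among analytic scales this class cannot be enlarged. In particular, with a binary treatment, the only link functions that admit double robustness are the identity and shifted logarithms, whatever variation independent nuisance parameters are used. For the other smooth scales, such as the logit and probit, we give root-$N$ estimators under one further rate condition. Finally, we let the link be an unknown increasing function. Given one pre-treatment period and a support condition, we find an exact arithmetic criterion for identification of all the blip functions. It holds whenever pre-treatment gaps and trends are continuously distributed.
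\end{abstract}

\section{Introduction}

This paper carries the main theorem of \citet{shahn2022} from additive parallel trends to parallel trends on an arbitrary scale, and determines how far each part of that theorem extends. Their Theorem 1 concerns SNMMs \citep{robins1994,robins2004}, which describe how the effects of a time-varying treatment depend on treatment and covariate history. It has two parts. First, these effects are nonparametrically identified if differences of successive counterfactual means do not depend on current treatment, given the past. Second, there is an estimating function that is unbiased if, at each time, either the trend or the treatment distribution is correctly specified.

The additive scale is a substantial restriction. Suppose that treatment does nothing, that the baseline mean is $2$ among the treated and $1$ among the controls, and that both means then double. The additive formula reports an effect of $1$. Difference in Differences (DiD) analyses of counts and binary outcomes therefore often assume parallel trends on a log or logit scale \citep{wooldridge2023}. But the methods that accommodate time-varying confounders, treatment switching and dynamic regimes assume additive trends \citep{shahn2022,renson2023,dukes2026}. The multiplicative SNMMs of \citet{shahn2022} change the scale of the effect and leave the trend additive.

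We replace the difference of two successive means $b$ and $c$ by a general contrast $\Phi(b,c)$. Theorem \ref{thm:id} shows that identification survives for every contrast. It also shows that multiple robustness survives when $\Phi(b,c)$ is a root of a linear or quadratic equation whose coefficients are affine in $(b,c)$, provided that the treatment distribution is suitably tilted. On the multiplicative scale, the tilt amounts to weighting the propensity score regression by the current outcome. The case $\Phi(b,c)=c-b$ recovers the theorem of \citet{shahn2022}.

Theorem \ref{thm:converse} is a converse: no other analytic contrast admits double robustness, even for a single binary treatment. It covers all estimators and all variation independent choices of nuisance parameters, with no smoothness imposed on those choices.

An analyst rarely knows the right scale. Theorem \ref{thm:unknown} shows that the pre-treatment period, which is normally used to test parallel trends, can replace this knowledge. The link is left fully nonparametric, and the only obstruction to identification is a periodicity in the pre-treatment data.

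Section \ref{sec:setup} sets out the model. Section \ref{sec:id} treats identification and estimation on a known scale, Section \ref{sec:converse} gives the converse, and Section \ref{sec:unknown} treats unknown scales. Section \ref{sec:other} discusses earlier work and Section \ref{sec:conclusion} lists what remains open. Proofs are in the Appendix.

\section{Notation, SNMMs, and Assumptions}\label{sec:setup}

\subsection{Notation}

We observe $N$ independent and identically distributed units at times $m=0,\ldots,K$. Covariates $Z_m$ and an outcome $Y_m$ are recorded before a treatment $A_m$ is given. Overbars denote histories. The adjustment variables $\bar L_m$ are a function of $(\bar Z_m,\bar Y_m)$, and we require that $\bar L_m$ be a function of $\bar L_{m+1}$. Write $X_m=(\bar L_m,\bar A_{m-1})$. The treatment takes values in a Euclidean space and has conditional density $f_m(a\mid x)$ with respect to a $\sigma$-finite measure, written $da$. It may thus be discrete, continuous or multivariate.

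Fix a possibly dynamic regime $g$, which assigns treatment $g_m(X_m)$ at time $m$. Let
\[
Y_k^{[m]}=Y_k(\bar A_{m-1},\underline g_m)
\]
be the outcome at time $k$ had the unit received its observed treatments before $m$ and followed $g$ from $m$ on. All outcomes are integrable. Equalities between random variables hold almost surely.

\subsection{SNMMs}

For $0\le m<k\le K$, the blip functions are
\[
\gamma^*_{mk}(X_m,A_m)=E[Y_k^{[m+1]}-Y_k^{[m]}\mid X_m,A_m].
\]
We also need the counterfactual means and their successive pairs,
\[
\mu_{mk}(X_m,A_m)=E[Y_k^{[m]}\mid X_m,A_m],\qquad \bmu_{mk}=(\mu_{m,k-1},\mu_{mk}).
\]
For a candidate collection $\gamma$ of blip functions, put
\[
H_{mk}(\gamma)=Y_k-\sum_{j=m}^{k-1}\gamma_{jk}(X_j,A_j),\qquad \bH_{mk}(\gamma)=(H_{m,k-1}(\gamma),H_{mk}(\gamma)).
\]

\subsection{Assumptions}

Our first assumption is
\begin{equation}\label{eq:cons}
\textbf{Consistency: }\quad Y_k^{[m]}=Y_k\ \text{ if }k\le m,\qquad Y_k^{[m]}=Y_k^{[m+1]}\ \text{ if }A_m=g_m(X_m).
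\end{equation}
It gives $Y_k-Y_k^{[m]}=\sum_{j=m}^{k-1}(Y_k^{[j+1]}-Y_k^{[j]})$. Iterated expectations then yield the identity of \citet{robins1994},
\begin{equation}\label{eq:H}
E[\bH_{mk}(\gamma^*)\mid X_m,A_m]=\bmu_{mk}(X_m,A_m).
\end{equation}

Let $I$ be an open interval containing the means $\mu_{mk}$, and let $D=I\times I$, with generic point $y=(b,c)$. A \emph{trend contrast} is a continuous function $\Phi:D\to\mathbb R$ that is strictly increasing in $c$. We assume that, for some unknown functions $\nu_{mk}$,
\begin{equation}\label{eq:pt}
\textbf{Parallel Trends on Scale }\Phi\textbf{: }\quad \Phi\{\bmu_{mk}(X_m,A_m)\}=\nu_{mk}(X_m)\quad\text{for all }m<k.
\end{equation}
Additive parallel trends is the case $\Phi=c-b$, proportional trends is $\Phi=c/b$, and sequential mean exchangeability is $\Phi=c$. An increasing \emph{link} $\phi$ gives $\Phi=\phi(c)-\phi(b)$. Two contrasts are \emph{equivalent} if one is a strictly increasing function of the other. Equivalent contrasts express the same assumption.

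\medskip\noindent\textbf{Positivity:} For each $m<K$ and almost every $x$, one of the following holds.
\begin{itemize}
\item[(P1)] $P\{A_m=g_m(x)\mid X_m=x\}>0$.
\item[(P2)] This probability is zero, but $g_m(x)$ is in the support of $A_m$ given $X_m=x$. Moreover, for each $k>m$, $\gamma^*_{mk}(x,a)\to0$ and $\bmu_{mk}(x,a)$ converges in $D$ as $a\to g_m(x)$.
\end{itemize}
Limits may ignore a set of conditional probability zero. Some continuity is needed in (P2) on any scale, since a conditional mean is not determined at a point of probability zero. The phrase ``at $g$'' means evaluation at $a=g_m(x)$ under (P1), and as $a\to g_m(x)$ under (P2). We call $\gamma$ \emph{admissible} if each $\gamma_{mk}$ is integrable and vanishes at $g$. The true $\gamma^*$ is admissible.

\begin{remark}\textbf{Multiplicative confounding.}
Let $\Lambda>0$ be an unobserved unit effect and let $Y_k=\Lambda\,G_k(\bar Z_k,\bar A_{k-1})\,\epsilon_k$ be the structural equation for the outcome, with $G_k>0$ and independent noise $\epsilon_k$ of mean one. Let each covariate depend on earlier covariates, earlier treatments and independent noise. Let each treatment depend on the covariate and treatment history, on independent noise, and on $\Lambda$. With $\bar L_m=\bar Z_m$, the mean $\mu_{mk}$ is $E[\Lambda\mid X_m,A_m]$ times a function of $X_m$. So \eqref{eq:pt} holds with $\Phi=c/b$ for every regime. Additive parallel trends fails at every history where there is a trend and $E[\Lambda\mid X_m,A_m]$ depends on $A_m$.
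\end{remark}

\section{Identification and g-Estimation on a General Scale}\label{sec:id}

\subsection{Nonparametric Identification}

Say that a trend contrast has \emph{degree} $d\in\{1,2\}$ if there are linearly independent affine functions $q_0,\ldots,q_d$ on $\mathbb R^2$ such that, for every $y\in D$, $\Phi(y)$ is a simple root of the polynomial
\[
q(v;y)=\sum_{j=0}^d v^jq_j(y).
\]
Setting $q_2=0$ when $d=1$, we can then factor
\begin{equation}\label{eq:factor}
q(v;y)=\{\Phi(y)-v\}\,r(v;y),\qquad r(v;y)=-q_1(y)-\{v+\Phi(y)\}q_2(y).
\end{equation}
Since the root is simple, $r(\Phi(y);y)$ never vanishes. We choose the sign of $q$ to make it positive. Here are three examples, the last two on $I=(0,\infty)$.
\[
\begin{array}{c|c|c|c}
\Phi(b,c)&d&q(v;b,c)&r(v;b,c)\\ \hline
c-b&1&c-b-v&1\\
c/b&1&c-vb&b\\
(\sqrt{b^2+4c}-b)/2&2&c-vb-v^2&b+\Phi(b,c)+v
\end{array}
\]

Define the \emph{tilted treatment density}
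\[
\omega_{mk}(v,a\mid x)=f_m(a\mid x)\,r\{v;\bmu_{mk}(x,a)\}.
\]
It is a polynomial in $v$ of degree less than $d$, with coefficients integrable in $a$. Let $\tilde\omega_{mk}$ be any working function of the same form, and let $\tilde\nu_{mk}(x)$ be any working trend. For a bounded function $s_{mk}$, and with $\tilde\nu_{mk}$ evaluated at $X_m$, set
\begin{equation}\label{eq:U}
U_{mk}(\gamma)=\left[\int\{s_{mk}(X_m,A_m)-s_{mk}(X_m,a)\}\,\tilde\omega_{mk}(\tilde\nu_{mk},a\mid X_m)\,da\right]q\{\tilde\nu_{mk};\bH_{mk}(\gamma)\}.
\end{equation}

\begin{theorem}\label{thm:id}
Assume \eqref{eq:cons}, \eqref{eq:pt} and positivity.

(i) For every trend contrast $\Phi$, the blip functions are identified: $\gamma^*$ is the only admissible $\gamma$ such that, for all $m<k$, $E[\bH_{mk}(\gamma)\mid X_m,A_m]$ lies in $D$ and its image under $\Phi$ is a function of $X_m$ alone.

(ii) Let $\Phi$ have degree one or two. Suppose that for each $m<k$ and almost every $x$, at least one of the following holds:
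\begin{itemize}
\item[(a)] $\tilde\nu_{mk}(x)=\nu_{mk}(x)$;
\item[(b)] $\tilde\omega_{mk}(\cdot,\cdot\mid x)$ is a nonzero multiple of $\omega_{mk}(\cdot,\cdot\mid x)$.
\end{itemize}
Then $\gamma^*$ solves
\begin{equation}\label{eq:ee}
E[U_{mk}(\gamma)\mid X_m]=0\quad\text{for all }m<k\text{ and all bounded }s_{mk}.
\end{equation}

(iii) In the setting of (ii), write $w(a)=\tilde\omega_{mk}(\tilde\nu_{mk}(x),a\mid x)$. Suppose also that, for each $m<k$ and almost every $x$, we have $\tilde\nu_{mk}(x)\in\Phi(D)$ and $\int w\ne0$, and $|w|/f_m$ is bounded away from zero at $g$. Then $\gamma^*$ is the only admissible solution of \eqref{eq:ee}.
\end{theorem}

Appendix \ref{app:id} contains the proof. For $\Phi=c-b$ we have $\omega_{mk}=f_m$, and \eqref{eq:U} is the estimating function of \citet{shahn2022}. Part (iii) adds to their theorem even in that case, because they establish uniqueness only with the true treatment density.

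The solution in (i) can be computed in increasing order of the lag $k-m$. Start with $\mu_{mm}=E[Y_m\mid X_m,A_m]$, and let $e_{mk}=E[H_{m+1,k}(\gamma^*)\mid X_m,A_m]$, which involves only shorter lags. Then $\nu_{mk}$ is the value of $\Phi(\mu_{m,k-1},e_{mk})$ at $g$, the mean $\mu_{mk}$ solves $\Phi(\mu_{m,k-1},\mu_{mk})=\nu_{mk}$, and $\gamma^*_{mk}=e_{mk}-\mu_{mk}$. Other comparisons of $e_{mk}$ with $\mu_{mk}$, such as multiplicative blips, are therefore identified too, as is $E[Y_k(g)]=E[\mu_{0k}]$.

\begin{remark}\textbf{Proportional trends.}
For $\Phi=c/b$, assumption \eqref{eq:pt} makes $\mu_{m,k-1}(x,\cdot)$ proportional to $\mu_{mm}(x,\cdot)$. A single tilted density, proportional to $f_m(a\mid x)E[Y_m\mid X_m=x,A_m=a]$, thus serves for all $k$. With $s_{mk}=A_m$, the estimating function becomes
\[
\{A_m-\tilde\pi_m(X_m)\}\{H_{mk}(\gamma)-\tilde\nu_{mk}(X_m)H_{m,k-1}(\gamma)\}.
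\]
It is unbiased if $\tilde\nu_{mk}$ is the true growth factor or if $\tilde\pi_m=E[A_mY_m\mid X_m]/E[Y_m\mid X_m]$. For nonnegative outcomes, the latter is the regression of $A_m$ on $X_m$ with weights $Y_m$. The ordinary propensity score would leave the bias $(\nu_{mk}-\tilde\nu_{mk})\operatorname{cov}(A_m,\mu_{m,k-1}\mid X_m)$.
\end{remark}

\subsection{Estimation}

Consider a linear SNMM $\gamma^*_{mk}=\psi^{*T}B_{mk}(X_m,A_m)$, where the known functions $B_{mk}$ vanish at $g$. Take each $s_{mk}$ to have the dimension of $\psi^*$. We use one of two estimating functions.

\begin{itemize}
\item[(A)] If $\Phi$ has degree one or two, use \eqref{eq:U}. Rescale $\omega_{mk}$ by any convenient positive function of $x$, and write the result as $\sum_{j<d}v^j\omega_{mkj}$. It enters \eqref{eq:U} only through the integrals $\int\omega_{mkj}\,da$ and $\int s_{mk}\omega_{mkj}\,da$, which we collect in a vector $\pi_{mk}(x)$. The nuisance functions are $\eta=(\pi,\nu)$.
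\item[(B)] If $\Phi$ is any twice continuously differentiable contrast, let $\pi_{mk}=E[s_{mk}\mid X_m]$ and $\eta=(\pi,\nu,\bmu)$, and use
\[
U_{mk}=(s_{mk}-\tilde\pi_{mk})\left[\Phi(\tilde\bmu_{mk})+\nabla\Phi(\tilde\bmu_{mk})^T\{\bH_{mk}(\psi)-\tilde\bmu_{mk}\}-\tilde\nu_{mk}\right].
\]
\end{itemize}

In either case let $U(\psi,\tilde\eta)=\sum_{m<k}U_{mk}$. Split the sample into halves and estimate $\eta$ on each. Let $\hat\psi$ set the sample sum of $U$ to zero, with each unit's term using the estimate $\hat\eta$ from the other half. This is a linear equation in $\psi$. Below, $\norm{\cdot}$ is the $L_2(P)$ norm.

\begin{theorem}\label{thm:est}
Assume \eqref{eq:cons}, \eqref{eq:pt}, the linear SNMM, and the following conditions for both halves.
\begin{enumerate}
\item The outcomes, $B_{mk}$, $s_{mk}$, $\eta$ and $\hat\eta$ are bounded by a constant. In case (B), $\bmu_{mk}$ and $\hat\bmu_{mk}$ lie in a fixed compact convex subset of $D$.
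\item $V=-E[\partial U(\psi^*,\eta)/\partial\psi^T]$ is nonsingular.
\item $\norm{\hat\eta-\eta}=o_P(1)$, and $\norm{\hat\pi_{mk}-\pi_{mk}}\norm{\hat\nu_{mk}-\nu_{mk}}=o_P(N^{-1/2})$ for all $m<k$.
\item In case (B) only, $\norm{\hat\bmu_{mk}-\bmu_{mk}}^2=o_P(N^{-1/2})$ for all $m<k$.
\end{enumerate}
Then
\[
\sqrt N(\hat\psi-\psi^*)=V^{-1}\frac1{\sqrt N}\sum_{i=1}^NU_i(\psi^*,\eta)+o_P(1).
\]
\end{theorem}

The proof, in Appendix \ref{app:est}, follows the cross-fitting argument of \citet{chernozhukov2018}. Case (A) needs only the product rate familiar from the additive scale. Case (B) also needs accurate estimates of the means themselves. We next show that this difference is inherent in the problem.

\section{Scales That Admit Multiple Robustness}\label{sec:converse}

To rule out an analogue of Theorem \ref{thm:id}(ii) and (iii) on a given scale, it is enough to do so for $K=1$, a binary treatment $A$, and $g=0$. For a law $P$ of $(A,Y_0,Y_1)$, write
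\[
T(P)=(p,y^0,y^1),\qquad p=P(A=1),\qquad y^a=E_P[(Y_0,Y_1)\mid A=a].
\]
The blip $\psi(P)$ is the solution of $\Phi\{y^1-(0,\psi)\}=\Phi(y^0)$. Call $P$, or $T(P)$, \emph{null} if $\psi(P)=0$.

A \emph{local model} is a set $\mathcal P$ of laws with two properties. First, $T(\mathcal P)$ is an open subset of $(0,1)\times D^2$ on which $\psi$ is defined, and it contains a null point. Second, if $P,R\in\mathcal P$, then $(1-\epsilon)P+\epsilon R\in\mathcal P$ for all sufficiently small $\epsilon>0$. For example, one may take all laws of binary, count or continuous outcomes for which $T(P)$ lies in a small open ball around a null point, with or without a bound on second moments.

A \emph{nuisance pair} consists of maps $\eta_1,\eta_2$ from $\mathcal P$ to arbitrary sets that are variation independent under the null. That is, for any null $P,Q\in\mathcal P$ there is a null $R\in\mathcal P$ with
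\begin{equation}\label{eq:vi}
\eta_1(R)=\eta_1(P),\qquad\eta_2(R)=\eta_2(Q).
\end{equation}
Such a condition is needed to exclude vacuous choices like $\eta_1=\eta_2$. We consider two notions of double robustness, with working values $e_j$ ranging over $\eta_j(\mathcal P)$.

\begin{itemize}
\item A \emph{doubly robust estimating function} is a function $U(A,Y_0,Y_1;\psi,e_1,e_2)$ such that $\psi(P)$ is the unique zero of $\psi\mapsto E_PU$ whenever $P\in\mathcal P$ and either $e_1=\eta_1(P)$ or $e_2=\eta_2(P)$.
\item Now add a covariate $L$, uniform on $[0,1]$. Suppose that the conditional laws $P_l$ given $L=l$ lie in $\mathcal P$ and share a common blip $\psi$. Let $\mathcal M(e_1,e_2)$ contain the joint laws with $\eta_1(P_l)=e_1$ for all $l$, together with those with $\eta_2(P_l)=e_2$ for all $l$. A \emph{doubly robust estimator} is a sequence of estimators, allowed to depend on $(e_1,e_2)$, that is uniformly consistent for $\psi$ over $\mathcal M(e_1,e_2)$ for every $(e_1,e_2)$.
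\end{itemize}
The second notion asks for no rate of convergence and places no restriction on the form of the estimator.

\begin{theorem}\label{thm:converse}
Let $\Phi$ be a real analytic trend contrast with $\partial\Phi/\partial c>0$. The following are equivalent.
\begin{itemize}
\item[(a)] Some local model has a nuisance pair with a doubly robust estimating function.
\item[(b)] Some local model has a nuisance pair with a doubly robust estimator.
\item[(c)] $\Phi$ is equivalent to a contrast of degree one or two.
\end{itemize}
\end{theorem}

Thus double robustness on one arbitrarily small model with one treatment time implies multiple robustness for every horizon, regime and type of treatment, by Theorem \ref{thm:id}. Geometrically, the level sets of $\Phi$ must be straight lines that are parallel, concurrent, or tangent to a single conic.

\begin{corollary}\label{cor:links}
Let $\Phi=\phi(c)-\phi(b)$, with $\phi$ analytic and $\phi'>0$. The conditions of Theorem \ref{thm:converse} hold if and only if $1/\phi'$ is affine. Up to an increasing affine transformation, these links are
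\[
\phi(t)=t,\qquad \phi(t)=\log(t-t_0),\qquad \phi(t)=-\log(t_0-t).
\]
\end{corollary}

The logit, probit and complementary log-log links are excluded, as is every Box--Cox link other than the identity and the logarithm. On such scales, even knowing both the propensity score and the trend is not enough. Define
\[
\curv(y)=\Phi_{bb}\Phi_c^2-2\Phi_{bc}\Phi_b\Phi_c+\Phi_{cc}\Phi_b^2,
\]
where subscripts denote partial derivatives at $y$. This vanishes exactly when the level curve through $y$ has zero curvature there.

\begin{proposition}\label{prop:lower}
Let $\Phi$ be as in Theorem \ref{thm:converse} and let $\curv(y)\ne0$. Let the outcomes range over a bounded set $\mathcal Y$, with $y$ interior to the convex hull of $\mathcal Y^2$. Consider the laws with uniform $L$ and constant blip for which
\[
P(A=1\mid L)=1/2,\qquad\nu_{01}(L)=\Phi(y),\qquad|\bmu_{01}(L,A)-y|\le\epsilon.
\]
There is $C>0$ such that, for all small $\epsilon$ and all $N$, every estimator has error at least $C\epsilon^2$ with probability at least $1/3$ under one of these laws.
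\end{proposition}

So the squared error in Condition 4 of Theorem \ref{thm:est} cannot be removed without further assumptions on the means. These three results are proved in Appendix \ref{app:converse}.

\section{SNMMs When the Scale Is Unknown}\label{sec:unknown}

We return to general $K$ and general treatments, and assume (P1). Let $\mathcal F$ be the set of all continuous increasing bijections from $I$ to $\mathbb R$. Suppose that one earlier outcome $Y_{-1}$ is recorded, with $\mu_{0,-1}=E[Y_{-1}\mid X_0,A_0]\in I$.

\medskip\noindent\textbf{Parallel Trends on Some Scale:} For some unknown $\phi\in\mathcal F$, equation \eqref{eq:pt} holds with $\Phi=\phi(c)-\phi(b)$ for all $m<k$ and also for $m=k=0$.
\medskip

The case $m=k=0$ is a pre-treatment trend restriction and involves only observed means. We say that $\gamma^*$ is \emph{identified} if every counterfactual law that has the same observed distribution, and that satisfies consistency and this assumption with any link in $\mathcal F$, has the same blip functions.

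On the true scale, define the \emph{level} and the \emph{gap} by
\[
u_{mk}=\phi\{\mu_{m,k-1}(X_m,g_m(X_m))\},\qquad
\delta_m=\phi\{\mu_{mm}(X_m,A_m)\}-\phi\{\mu_{mm}(X_m,g_m(X_m))\}.
\]
The gap measures confounding at time $m$. Our criterion uses the sets of frequencies
\[
\Xi_{mk}=\{\xi\in\mathbb R:\ \text{almost surely, }\xi\delta_m\in\mathbb Z\text{ or }\xi\nu_{mk}\in\mathbb Z\}.
\]
Each of them contains $0$.

\begin{theorem}\label{thm:unknown}
Assume \eqref{eq:cons}, (P1) and parallel trends on some scale. Suppose that, under the true law, the support of $(u_{00},\delta_0,\nu_{00})$ is $\mathbb R\times\mathcal S$ for some $\mathcal S\subset\mathbb R^2$.

(i) The blip functions are identified if
\begin{equation}\label{eq:res}
\Xi_{00}\subset\Xi_{mk}\quad\text{for all }m<k.
\end{equation}
In particular they are identified if $\Xi_{00}=\{0\}$, and then $\phi$ is also identified up to an affine transformation.

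(ii) Suppose that $I$ is bounded, or that the true link is the identity or the logarithm. Then \eqref{eq:res} is also necessary for identification.
\end{theorem}

The proof is in Appendix \ref{app:unknown}. The restriction in (ii) serves only to keep the alternative counterfactual outcomes integrable. The support condition holds, for example, when a baseline covariate with full conditional support shifts the level without changing the gap or the trend.

We have $\Xi_{00}=\{0\}$ whenever $\delta_0$ and $\nu_{00}$ both have atomless distributions given some event of positive probability, such as being treated at time $0$. One pre-treatment period then identifies all $K(K+1)/2$ blip functions, with no parametric model for the link or the effects. Condition \eqref{eq:res} also covers some periodic cases. Suppose that the gap at time $0$ equals a constant $\delta\ne0$ among the treated, and that their trend $\nu_{00}$ is atomless. Then $\Xi_{00}=\delta^{-1}\mathbb Z$, and the blips are identified if all later gaps are integer multiples of $\delta$.

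\begin{remark}\textbf{Smaller classes of links.}
The support condition can be relaxed if the class of links is restricted. A competing link $h\circ\phi$ must satisfy
\begin{equation}\label{eq:fe}
h(u+\delta+\nu)-h(u+\delta)-h(u+\nu)+h(u)=0
\end{equation}
on the support of $(u_{00},\delta_0,\nu_{00})$. If $h$ is necessarily analytic, one interior point of that support suffices, since differentiating in $\delta$ and $\nu$ gives $h''=0$ on an interval. Within the Box--Cox family, or within the family of Corollary \ref{cor:links}, $h$ is affine, strictly convex or strictly concave. Then $P(\delta_0\nu_{00}\ne0)>0$ suffices, since \eqref{eq:fe} fails for strictly convex or concave $h$ when $\delta\nu\neq0$. In both cases $h$ must be affine, and Theorem \ref{thm:id}(i) identifies $\gamma^*$.
\end{remark}

\section{Relation to Other Work}\label{sec:other}

\subsection{Parallel Trends Assumptions}

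The closest result is Theorem 1 of \citet{shahn2022}, whose induction over lags we follow. \citet{renson2023} identify mean outcomes under sustained interventions from the same additive assumption. \citet{dukes2026} use it to develop marginal SNMMs and efficient estimators.

For a point exposure, Theorem \ref{thm:id}(i) with a link is the usual nonlinear DiD formula. \citet{wooldridge2023} develops that approach for staggered adoption with parametric index models. \citet{roth2023} show how parallel trends depends on the transformation of the outcome. \citet{athey2006} and \citet{tchetgen2024} avoid that dependence through assumptions on entire outcome distributions, whereas ours concern only means. The residual $H_{mk}-\nu_{mk}H_{m,k-1}$ is a quasi-difference of the kind used in multiplicative panel models \citep{chamberlain1992}.

\subsection{Existence of Doubly Robust Estimators}

\citet{robins2001} showed that the conditional odds ratio has no doubly robust estimating function based on the propensity score and the outcome regression. A different parameterization, which uses the treatment distribution at a reference outcome value, does admit one \citep{chen2007,tchetgen2010}. Our tilted density plays a similar role. This history is also why Theorem \ref{thm:converse} allows every variation independent parameterization.

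\citet{ying2024} characterizes double robustness under a given parameterization and relates it to convexity of the nuisance level sets. \citet{rotnitzky2021} characterize parameters with a mixed bias property. Our Lemma \ref{lem:mix} uses convexity as a necessary condition, through the mixture argument of \citet{robins1997}. The contribution of Theorem \ref{thm:converse} is the explicit determination of the trend scales that meet this condition. Proposition \ref{prop:lower} is a structure-agnostic bound in the spirit of \citet{balakrishnan2023}.

\subsection{Unknown Scales}

A recent preprint studies DiD when the transformation is an unknown member of the Box--Cox family \citep{boxcox2026}. Nonparametric links are identified from additive structure in regression by \citet{horowitz2001}, and non-periodicity conditions arise in the instrumental variables analysis of \citet{dhaultfoeuille2015}. We are not aware of an earlier identification criterion for time-varying treatment effects under parallel trends with a nonparametric link.

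\section{Conclusion}\label{sec:conclusion}

The two parts of the theorem of \citet{shahn2022} extend to different degrees. Identification holds on every known scale, and under \eqref{eq:res} on an unknown one. Among analytic scales, multiple robustness holds in general exactly for contrasts of degree one or two. These include proportional trends and exclude the logit and probit.

Some questions remain. Our impossibility result uses a binary treatment, so it does not exclude constructions special to continuous treatments. Theorem \ref{thm:unknown} concerns identification only, and we have not derived rates of estimation when the link is nonparametric. We also have not sought the efficient choice of the functions $s_{mk}$.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

Both uniqueness claims use induction on $k-m$. Suppose that an admissible $\gamma$ agrees with $\gamma^*$ at all lags less than $k-m$, which is vacuous when $k-m=1$. Put $e=\gamma_{mk}-\gamma^*_{mk}$, so that $e$ vanishes at $g$. Every other blip appearing in $\bH_{mk}(\gamma)$ has a shorter lag. Hence \eqref{eq:H} gives
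\begin{equation}\label{eq:shift}
E[\bH_{mk}(\gamma)\mid X_m,A_m]=\bmu_{mk}-(0,e).
\end{equation}
The inductive step is to show that $e=0$. We fix $X_m=x$ outside a null set and drop $x$, $m$ and $k$ from the notation.

\emph{Part (i).} By \eqref{eq:H} and \eqref{eq:pt}, $\gamma^*$ has the stated property. If $\gamma$ also has it, then
\[
\Phi\{\bmu(a)-(0,e(a))\}-\Phi\{\bmu(a)\}
\]
is almost surely constant in $a$. At $g$, $e$ vanishes and $\bmu$ has a value or a limit in $D$. By continuity of $\Phi$, the constant is zero. Strict monotonicity in the second argument gives $e=0$.

\emph{Part (ii).} Let $w(a)=\tilde\omega(\tilde\nu,a)$ and $u_\gamma(a)=f(a)\,q\{\tilde\nu;E[\bH(\gamma)\mid x,a]\}$. Since $q(\tilde\nu;\cdot)$ is affine,
\begin{equation}\label{eq:anti}
E[U(\gamma)\mid x]=\int s\,u_\gamma\int w-\int s\,w\int u_\gamma .
\end{equation}
By \eqref{eq:H}, \eqref{eq:pt} and \eqref{eq:factor},
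\[
u_{\gamma^*}(a)=(\nu-\tilde\nu)\,\omega(\tilde\nu,a).
\]
Under (a) this is zero, and under (b) it is proportional to $w$. In both cases it is a multiple of $w$, so \eqref{eq:anti} vanishes.

\emph{Part (iii).} Let $\kappa(v)$ be the coefficient of $c$ in $q(v;b,c)$. We claim that $\kappa(v)\ne0$ for $v\in\Phi(D)$. Otherwise, with $v=\Phi(b,c)$, we would have $q(v;b,c')=0$ for all $c'$. As $r(v;b,c')>0$ for $c'$ near $c$, \eqref{eq:factor} would make $\Phi(b,\cdot)$ locally constant, which is impossible.

Now let $\gamma$ solve \eqref{eq:ee}. In \eqref{eq:anti}, let $s$ range over the indicators of the whole treatment space and of the countably many boxes with rational corners. This gives $u_\gamma\int w=w\int u_\gamma$ almost everywhere. Since $\int w\ne0$, $u_\gamma$ is a multiple of $w$. By \eqref{eq:shift},
\[
u_\gamma=u_{\gamma^*}-\kappa(\tilde\nu)\,f\,e .
\]
Therefore $fe=Cw$ for a constant $C$. At $g$, $e$ vanishes while $|w|/f$ is bounded away from zero. So $C=0$ and $e=0$. \qed

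\section{Proof of Theorem \ref{thm:est}}\label{app:est}

Condition on the half used to construct $\hat\eta$, and let $\mathbb P_n$ denote the average over the other half. By Condition 1, $U(\psi^*,\cdot)$ and $\partial U/\partial\psi^T$ are bounded Lipschitz functions of the nuisance values. Chebyshev's inequality and $\norm{\hat\eta-\eta}=o_P(1)$ give
\[
(\mathbb P_n-E)\{U(\psi^*,\hat\eta)-U(\psi^*,\eta)\}=o_P(N^{-1/2}),\qquad -\mathbb P_n\,\partial U(\psi^*,\hat\eta)/\partial\psi^T=V+o_P(1).
\]
It remains to bound the mean of each $U_{mk}(\psi^*,\hat\eta)$. We omit the indices.

In case (A), write the bracket in \eqref{eq:U} as $W(\tilde\pi,\tilde\nu)$. It is linear in $\tilde\pi$, with bounded coefficients. As in \eqref{eq:anti}, $E[W(\pi,v)\,r(v;\bmu)\mid X]=0$ for every $v$. Hence
\[
E[U(\psi^*,\hat\eta)]=E[(\nu-\hat\nu)\,W(\hat\pi-\pi,\hat\nu)\,r(\hat\nu;\bmu)]=O(\norm{\hat\nu-\nu}\norm{\hat\pi-\pi}).
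\]

In case (B), Taylor's theorem and \eqref{eq:H} show that the second factor of $U$ has mean $\nu-\hat\nu+O(|\hat\bmu-\bmu|^2)$ given $(X,A)$. Hence
\[
E[U(\psi^*,\hat\eta)]=E[(\pi-\hat\pi)(\nu-\hat\nu)]+O(\norm{\hat\bmu-\bmu}^2).
\]

In both cases the mean is $o_P(N^{-1/2})$, and it is zero at $\hat\eta=\eta$. Add the two halves and solve the estimating equation, which is linear in $\psi$. \qed

\section{Proofs of Theorem \ref{thm:converse}, Corollary \ref{cor:links} and Proposition \ref{prop:lower}}\label{app:converse}

Write $y^+=(1,y)\in\mathbb R^3$. Let $\mathcal C=\{ty^+:t>0,\ y\in D\}$, an open convex cone, and extend $\Phi$ to it by $\Phi(ty^+)=\Phi(y)$. In this appendix $x$ denotes a point of $\mathcal C$. For a law $P$, put
\[
x_0(P)=(1-p)(y^0)^+,\qquad x_1(P)=p\,(y^1)^+ .
\]
These vectors are linear in $P$, and $P$ is null exactly when $\Phi\{x_0(P)\}=\Phi\{x_1(P)\}$.

\subsection{Necessity}

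Assume (a) or (b), with local model $\mathcal P$ and nuisance pair $(\eta_1,\eta_2)$. We derive (c) through three lemmas.

\begin{lemma}\label{lem:mix}
If null laws $P,R\in\mathcal P$ share the value of $\eta_1$ or of $\eta_2$, then
\begin{equation}\label{eq:line}
\Phi\{x_0(P)+tx_0(R)\}=\Phi\{x_1(P)+tx_1(R)\}\quad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry, suppose they share $\eta_1$. Take $\epsilon$ small enough that $M=(1-\epsilon)P+\epsilon R\in\mathcal P$, and set $e_1=\eta_1(P)$ and $e_2=\eta_2(M)$. We show that $M$ is null.

Under (a), $U(\cdot\,;0,e_1,e_2)$ has mean zero under $P$ and under $R$, and so under $M$. As $e_2$ is correct for $M$, uniqueness of the zero gives $\psi(M)=0$.

Under (b), divide $[0,1]$ into $J$ equal cells. Independently for each cell, let the conditional law on that cell be $R$ with probability $\epsilon$ and $P$ otherwise. Every resulting joint law belongs to $\mathcal M(e_1,e_2)$ and has blip zero. The joint law with $P_l\equiv M$ also belongs to $\mathcal M(e_1,e_2)$. Given that $L_1,\ldots,L_N$ fall in distinct cells, the sample has the same distribution under the random construction as under this last law. The total variation distance between the two is therefore at most $N^2/J$. Let $J\to\infty$. If $\psi(M)\ne0$, then for every $N$ and every estimator, the supremum over these laws of the probability of an error of at least $|\psi(M)|/2$ is at least $1/2$. This contradicts uniform consistency.

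Thus \eqref{eq:line} holds for all small $t=\epsilon/(1-\epsilon)$. Both sides are analytic in $t\ge0$, so it holds for all $t\geq 0$.
\end{proof}

\begin{lemma}\label{lem:flat}
$\curv(y)=0$ for every $y\in D$.
\end{lemma}

\begin{proof}
Since $\Phi_c>0$, the points $y$ that occur as the last component of a null point $(p,y^0,y)\in T(\mathcal P)$ form a nonempty open set. By analyticity it suffices to consider such a point. Suppose that $\curv(y)\ne0$.

\emph{Step 1: a functional equation.} Choose $y_n\to y$ with $y_n\ne y$ and $\Phi(y_n)=\Phi(y)$, and fix $p'>p$ close to $p$. For large $n$ there are null laws $P,Q_n\in\mathcal P$ with $T(P)=(p,y^0,y)$ and $T(Q_n)=(p',y^0,y_n)$. Let $R_n$ be given by \eqref{eq:vi}. Put $o=p/(1-p)$ and $o'=p'/(1-p')$. Apply Lemma \ref{lem:mix} to $(P,R_n)$ and to $(Q_n,R_n)$, and rescale $t$ in each. This gives
\[
\Phi\{o\,y^++tx_1(R_n)\}=\Phi\{(y^0)^++tx_0(R_n)\}=\Phi\{o'y_n^++tx_1(R_n)\}.
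\]
With $\lambda=o/o'\in(0,1)$ and $z_n=x_1(R_n)/|x_1(R_n)|$, we obtain
\begin{equation}\label{eq:two}
\Phi(y^++tz_n)=\Phi(y_n^++\lambda tz_n)\quad\text{for all }t\ge0.
\end{equation}

\emph{Step 2: the direction $z_n$ approaches $y^+$.} Pass to a subsequence along which $z_n\to z$, a unit vector in the closure of $\mathcal C$. Then $y^++tz\in\mathcal C$ for $t\ge0$, and \eqref{eq:two} gives $\Phi(y^++tz)=\Phi(y^++\lambda tz)$. Iterating, $\Phi(y^++tz)=\Phi(y)$. If $z$ were not a multiple of $y^+$, then $\Phi$ would be constant on a nondegenerate segment of $D$ starting at $y$, forcing $\curv(y)=0$. So $z$ is a positive multiple of $y^+$. Consequently $z_n$ is a positive multiple of $w_n^+$ for points $w_n\to y$.

\emph{Step 3: a contradiction at small scale.} After rescaling $t$, we may replace $z_n$ by $w_n^+$ in \eqref{eq:two}. Put $h_n=y-w_n$ and $h_n'=y_n-w_n$. The substitution $s=1/(1+t)$ gives
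\begin{equation}\label{eq:mob}
\Phi(w_n+sh_n)=\Phi\{w_n+\chi(s)h_n'\},\qquad \chi(s)=\frac{s}{\lambda+(1-\lambda)s},\qquad 0\le s\le1.
\end{equation}
Let $F_n$ and $G_n$ be the second order Taylor polynomials at $s=0$ of $\Phi(w_n+sh_n)-\Phi(w_n)$ and $\Phi(w_n+sh_n')-\Phi(w_n)$. Let $\rho_n=\max(|h_n|,|h_n'|)$. This tends to zero, and it is positive because $y_n\ne y$. As $\chi$ maps $[0,1]$ onto itself, \eqref{eq:mob} implies
\[
\norm{F_n-G_n\circ\chi}_\infty=O(\rho_n^3),
\]
where the supremum is over $[0,1]$.

Because $\curv(y)\ne0$, there is no direction in which the first and second derivatives of $\Phi$ at $y$ both vanish. By compactness, $|\nabla\Phi(w)^Te|+|e^T\nabla^2\Phi(w)e|$ is bounded away from zero over unit vectors $e$ and points $w$ near $y$. All norms on quadratic polynomials are equivalent, so for some $C>0$,
\[
S_n:=\max(\norm{F_n}_\infty,\norm{G_n}_\infty)\ge C\rho_n^2 .
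\]
Along a further subsequence, $F_n/S_n$ and $G_n/S_n$ converge to polynomials $F$ and $G$. They vanish at $0$, are not both zero, and satisfy $F=G\circ\chi$ on $[0,1]$, hence as rational functions. So $G$ is not constant. But then $G\circ\chi$ has a pole at $s=-\lambda/(1-\lambda)$, and the polynomial $F$ does not.
\end{proof}

\begin{lemma}\label{lem:conic}
$\Phi$ is equivalent to a contrast of degree one or two.
\end{lemma}

\begin{proof}
\emph{Step 1: the level sets are chords.} Locally, a level curve is a graph $c=\tau(b)$ with $\tau''=-\curv/\Phi_c^3$, so it is straight by Lemma \ref{lem:flat}. By analyticity, $\Phi$ is constant on the whole chord of $D$ that extends it. If two distinct points have the same value of $\Phi$, Rolle's theorem gives a point between them at which the segment joining them is tangent to a level curve. Both points then lie on the chord through that point. Thus each level set is a single chord.

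Let $\Theta=\Phi(D)$, an open interval. The chord at level $\theta$ has an equation $c=\alpha(\theta)+\beta(\theta)b$. By the implicit function theorem, $\alpha$ and $\beta$ are analytic, and $\alpha'(\theta)+\beta'(\theta)b=1/\Phi_c$ on the chord. Put $n(\theta)=(-\alpha(\theta),-\beta(\theta),1)$. Then $n$ is injective, and
\begin{equation}\label{eq:n}
n\{\Phi(x)\}^Tx=0,\qquad n'\{\Phi(x)\}^Tx\ne0\qquad\text{for all }x\in\mathcal C.
\end{equation}

\emph{Step 2: a quadratic parameterization of an arc of $n$.} As $T(\mathcal P)$ is open, we can choose null laws $P,Q\in\mathcal P$ that have different values of $\Phi(y^0)$ and that both have $y^0\ne y^1$. Let $R$ satisfy \eqref{eq:vi}. Its value of $\Phi(y^0)$ differs from that of at least one of them, say $P$. Let $\theta(t)$ be the common value in \eqref{eq:line}. It is analytic, and it is nonconstant because its limits at $0$ and $\infty$ differ. So it covers a nondegenerate interval as $t$ ranges over any interval $[0,t_0]$ with $t_0>0$. The cross product
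\[
\{x_0(P)+tx_0(R)\}\times\{x_1(P)+tx_1(R)\}=\zeta_0+t\zeta_1+t^2\zeta_2
\]
is nonzero for small $t$, since $y^0\ne y^1$ under $P$. By \eqref{eq:n}, it is then proportional to $n\{\theta(t)\}$.

\emph{Step 3: extension to all of $\Theta$.} Suppose first that $\zeta_0,\zeta_1,\zeta_2$ are linearly dependent. Then $n(\theta)$ lies in a fixed plane through the origin for $\theta$ in an interval, and hence for all $\theta$ by analyticity. Its last coordinate is one, so $n(\theta)=n_0+v(\theta)n_1$ for independent vectors $n_0,n_1$ and an analytic function $v$.

Suppose instead that they are independent. The coordinates $(l_0,l_1,l_2)$ of $n(\theta)$ in this basis satisfy $l_1^2=l_0l_2$ on an interval, and hence on $\Theta$. This projective conic is parameterized analytically and bijectively by the projective line, through
\[
[s_0:s_1]\mapsto[s_0^2\zeta_0+s_0s_1\zeta_1+s_1^2\zeta_2].
\]
A continuous injection of an open interval into a circle omits a point. Change $(s_0,s_1)$ linearly so that a point omitted by $n$ has $s_0=0$, and put $v=s_1/s_0$.

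In both cases we have obtained
\[
n(\theta)=\sigma(\theta)\sum_{j=0}^dv(\theta)^jn_j\qquad\text{for all }\theta\in\Theta,
\]
with $d\in\{1,2\}$, independent vectors $n_j$, and analytic functions $v$ and $\sigma$, where $\sigma$ never vanishes. Set $q_j(y)=n_j^Ty^+$. At $\theta=\Phi(y)$, \eqref{eq:n} becomes
\[
q\{v(\theta);y\}=0,\qquad \sigma(\theta)\,v'(\theta)\,\partial_vq\{v(\theta);y\}\ne0 .
\]
So the root is simple and $v$ is strictly monotone. Changing the signs of $v$ and $n_1$ if necessary, we may take $v$ increasing. Then $v\circ\Phi$ is an equivalent contrast of degree $d$.
\end{proof}

\subsection{Sufficiency}

Assume (c). Equivalent contrasts define the same $\psi$, so we may take $\Phi$ itself to have degree $d$. Fix a null point $T^\circ$. Take any bounded outcome set for which a small open ball $\mathcal B$ around $T^\circ$ consists of attainable values of $T$. On $\mathcal B$, let $\eta_1=\Phi(y^0)$, and let $\eta_2$ be the vector of coefficients of the two polynomials
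\[
\omega(v,0)=(1-p)\,r(v;y^0),\qquad\omega(v,1)=p\,r\{v;y^1-(0,\psi)\},
\]
scaled to unit length. Both maps are continuous.

We first check variation independence. Extend each $q_j$ to a linear form on $\mathbb R^3$. By independence of the $q_j$, the linear map $x\mapsto q(\cdot\,;x)$ is onto the polynomials of degree at most $d$. Hence, for any number $\nu$ and polynomials $\omega(\cdot,0),\omega(\cdot,1)$ of degree less than $d$ that are near their values at $T^\circ$, there are $x_0,x_1$ near their values at $T^\circ$ with
\[
q(v;x_a)=(\nu-v)\,\omega(v,a),\qquad a=0,1.
\]
Since the root at $T^\circ$ is simple, $\nu$ is the only nearby root, so $\Phi(x_0)=\Phi(x_1)=\nu$. Rescale $(x_0,x_1)$ so that their first coordinates sum to one. This yields a null point of $\mathcal B$ with the prescribed values of $\eta_1$ and $\eta_2$. The image of the null points of $\mathcal B$ therefore contains a product $E_1\times E_2$ of open neighborhoods of $\eta_1(T^\circ)$ and $\eta_2(T^\circ)$, the second taken within the unit sphere. Let $\mathcal P$ consist of all laws with $T(P)\in\mathcal B$ and $(\eta_1,\eta_2)\in E_1\times E_2$. It is a local model, and \eqref{eq:vi} holds.

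Now use \eqref{eq:U} with $s=A$, $\tilde\nu=e_1$, and $\tilde\omega$ given by $e_2$. If either working value is correct, the calculations of Appendix \ref{app:id} give
\[
E_PU(\psi)=-\{\psi-\psi(P)\}\,p\,\tilde\omega(\tilde\nu,0)\,\kappa(\tilde\nu).
\]
If $\mathcal B$ was chosen small enough, the factor $p\,\tilde\omega(\tilde\nu,0)\kappa(\tilde\nu)$ has constant sign and is bounded away from zero. This proves (a). Under every law in $\mathcal M(e_1,e_2)$, the same identity holds conditionally on $L$. As $U$ is affine in $\psi$ with bounded coefficients, Chebyshev's inequality shows that the root of its sample mean is uniformly root-$N$ consistent. This proves (b). \qed

\subsection{Proof of Corollary \ref{cor:links}}

If the conditions of Theorem \ref{thm:converse} hold, Lemma \ref{lem:flat} gives $\phi''(b)\phi'(c)^2=\phi''(c)\phi'(b)^2$ for all $b,c\in I$. Thus $(1/\phi')'=-\phi''/(\phi')^2$ is constant, and integration gives the listed links. Conversely, for each listed link, $\phi(c)-\phi(b)$ is an increasing function of $(c-b)\phi'(b)$. This contrast has degree one, with $q(v;b,c)=c-b-v/\phi'(b)$. \qed

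\subsection{Proof of Proposition \ref{prop:lower}}

Let $\tau$ describe the level curve through $y=(b,c)$, so that $\tau(b)=c$ and $\tau''(b)\ne0$. Let $P^\pm$ be null laws with $p=1/2$, $y^0=y$ and $y^1=(b\pm t,\tau(b\pm t))$, where $t$ is a sufficiently small fixed multiple of $\epsilon$. Their average $M$ has the same propensity score and trend, has counterfactual mean pair $y$ in both arms, and has
\[
\psi(M)=\tfrac12\{\tau(b+t)+\tau(b-t)\}-\tau(b)=\tfrac12\tau''(b)t^2+o(t^2).
\]
Apply the cell construction in the proof of Lemma \ref{lem:mix} to $P^+$ and $P^-$, with equal probabilities. All the resulting laws, and the law with $P_l\equiv M$, satisfy the stated restrictions. For large $J$, any given estimator has error at least $|\psi(M)|/2$ with probability at least $1/3$ under one of them. \qed

\section{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

Every link in $\mathcal F$ has the form $\tilde\phi=h\circ\phi$, where $h$ is a continuous increasing bijection of $\mathbb R$. Write $\Delta_th(u)=h(u+t)-h(u)$. By parallel trends, the pair $\bmu_{mk}$ on the true scale equals $(u_{mk},u_{mk}+\nu_{mk})$ at $g$, and both coordinates are shifted by $\delta_m$ at the observed treatment. So the true means have parallel trends at $(m,k)$ on the scale $\tilde\phi$ if and only if
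\begin{equation}\label{eq:dd}
\Delta_{\delta_m}\Delta_{\nu_{mk}}h(u_{mk})=0\quad\text{almost surely.}
\end{equation}
Under the Fourier transform, $\Delta_t$ becomes multiplication by $j_t(\xi)=e^{2\pi i\xi t}-1$, which vanishes exactly when $\xi t\in\mathbb Z$. By continuity, $\Xi_{00}$ is the set of common zeros of the functions $j_\delta j_\nu$ with $(\delta,\nu)\in\mathcal S$.

\emph{Part (i).} Consider another counterfactual law with the same observed distribution, and let $\tilde\phi=h\circ\phi$ be its link. The pair $\bmu_{00}$ is observable, so \eqref{eq:dd} holds at $(0,0)$. By continuity and the support condition,
\begin{equation}\label{eq:pre}
\Delta_\delta\Delta_\nu h\equiv0\quad\text{for every }(\delta,\nu)\in\mathcal S.
\end{equation}
We show that \eqref{eq:dd} holds for all $m<k$. Both counterfactual laws then satisfy \eqref{eq:pt} with the link $\tilde\phi$, and Theorem \ref{thm:id}(i) shows that their blips agree.

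If $\delta\nu=0$ throughout $\mathcal S$, then $\Xi_{00}=\mathbb R$. Applying \eqref{eq:res} to $\xi=1,1/2,1/3,\ldots$ gives $\delta_m\nu_{mk}=0$ almost surely, and \eqref{eq:dd} follows.

Otherwise, take $(\delta,\nu)\in\mathcal S$ with $\delta\nu\ne0$. Then $\Xi_{00}\subset\delta^{-1}\mathbb Z\cup\nu^{-1}\mathbb Z$ is locally finite. By \eqref{eq:pre}, $\Delta_\delta h$ is continuous and periodic, and so it is bounded. Since $h$ is monotone, it follows that $\Delta_th$ is bounded for every $t$ and that $h$ grows at most linearly. Thus $h$ is a tempered distribution. Equation \eqref{eq:pre} says that $j_\delta j_\nu\hat h=0$ for all $(\delta,\nu)\in\mathcal S$, so $\hat h$ is supported in $\Xi_{00}$.

We use the standard fact that a tempered distribution whose Fourier transform is supported at a single point $\xi$ is a polynomial times $e^{2\pi i\xi u}$. Fix $\xi\in\Xi_{00}$ and $t\in\mathbb R$. Convolve $\Delta_th$ with a Schwartz function whose transform equals one near $\xi$ and has compact support containing no other point of $\Xi_{00}$. The result is bounded and its transform is supported at $\xi$, so it is a constant times $e^{2\pi i\xi u}$. Hence, near $\xi$, the distribution $j_t\hat h$ is a multiple of the point mass at $\xi$.

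Now let $(\delta',\nu')$ be any pair such that $j_{\delta'}j_{\nu'}$ vanishes on $\Xi_{00}$. At each $\xi\in\Xi_{00}$, one of the two factors vanishes, and the other factor times $\hat h$ is locally a multiple of a point mass. So $j_{\delta'}j_{\nu'}\hat h$ vanishes near every point of $\Xi_{00}$, and hence everywhere. That is, $\Delta_{\delta'}\Delta_{\nu'}h\equiv0$. By \eqref{eq:res} and the countability of $\Xi_{00}$, $(\delta_m,\nu_{mk})$ is almost surely such a pair. This proves \eqref{eq:dd}.

If $\Xi_{00}=\{0\}$, then $\hat h$ is supported at $0$. So $h$ is a polynomial of at most linear growth, and it is affine.

\emph{Part (ii).} Suppose that $\xi\in\Xi_{00}\setminus\Xi_{m'k'}$ for some $m'<k'$. Take
\[
h(u)=u+\epsilon\cos(2\pi\xi u+\vartheta),\qquad 0<2\pi|\xi|\epsilon<1 .
\]
Then $\tilde\phi=h\circ\phi\in\mathcal F$, and
\[
\Delta_\delta\Delta_\nu h(u)=\epsilon\operatorname{Re}\{e^{i(2\pi\xi u+\vartheta)}j_\delta(\xi)j_\nu(\xi)\}.
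\]
So \eqref{eq:dd} holds at $(0,0)$, and it fails at $(m',k')$ for at least one $\vartheta\in\{0,\pi/2\}$. Fix that value.

We construct counterfactual outcomes with parallel trends on the scale $\tilde\phi$, leaving the observed data unchanged. Put $\tilde Y_k^{[m]}=Y_k$ for $k\le m$, so that $\tilde\mu_{mm}=\mu_{mm}$. Abbreviate $g_m(x)$ to $g$. In increasing order of $k-m$, define
\begin{align*}
\tilde\mu_{mk}(x,g)&=E[\tilde Y_k^{[m+1]}\mid X_m=x,A_m=g],\\
\tilde\phi\{\tilde\mu_{mk}(x,a)\}&=\tilde\phi\{\tilde\mu_{m,k-1}(x,a)\}+\tilde\phi\{\tilde\mu_{mk}(x,g)\}-\tilde\phi\{\tilde\mu_{m,k-1}(x,g)\}.
\end{align*}
Set $\tilde Y_k^{[m]}=\tilde Y_k^{[m+1]}$ if $A_m=g$, and $\tilde Y_k^{[m]}=\tilde\mu_{mk}(X_m,A_m)$ otherwise.

These definitions are legitimate. The first line equals $\mu_{m,m+1}(x,g)$ when $k=m+1$, and is a conditional average of $\tilde\mu_{m+1,k}$ when $k>m+1$, so it lies in $I$. The second line has a solution because $\tilde\phi$ is onto. Integrability is immediate if $I$ is bounded. If $\phi$ is the identity or the logarithm, note that the true means obey the same recursion with $\phi$ in place of $\tilde\phi$, that $|\tilde\phi-\phi|\le\epsilon$, and that conditional averaging preserves a bound on a difference or on a ratio. By induction, $\phi(\tilde\mu_{mk})-\phi(\mu_{mk})$ is bounded, so $\tilde\mu_{mk}$ is integrable.

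The new variables satisfy \eqref{eq:cons}. For a given unit, distinct times $m$ with $A_m\ne g$ give treatment paths that first leave the observed path at different times. The assignments made along these paths therefore do not conflict, and the remaining unobserved counterfactuals can be chosen arbitrarily. By construction $E[\tilde Y_k^{[m]}\mid X_m,A_m]=\tilde\mu_{mk}$, and the new law has parallel trends on the scale $\tilde\phi$, including at $(0,0)$.

If its blips were $\gamma^*$, then \eqref{eq:H} would give $\tilde\mu_{mk}=\mu_{mk}$ for all $m\le k$. The true means would then satisfy \eqref{eq:dd} at $(m',k')$, which they do not. So $\gamma^*$ is not identified. \qed

\end{document}
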